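# PROPER EFFICIENCY AND THE TOPOLOGY OF THE EFFICIENT FRONTIER

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unconstrained vector minimization problems with differentiable convex objectives and bounded level sets, proper efficiency is shown to be a topological property of the efficient frontier. Deleting an improperly efficient value leaves a contractible space. Deleting a properly efficient value at which the Jacobian has rank $r$ leaves a homotopy $(r-1)$-sphere. If the frontier is closed, every efficient point is proper exactly when the frontier is a manifold without boundary. If it is compact and not a single point, the improper values have positive Hausdorff measure in dimension one less than that of the proper values. Parts of these results extend to constrained problems and to strictly pseudoconvex objectives.

2020 *Mathematics subject classification*: primary 90C29; secondary 90C25, 55P15.
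*Keywords*: vector valued programming, proper efficiency, efficient frontier, homotopy type.

## 1. Introduction

A vector minimization problem has the form

$(PV)$ minimize $f(x)$ subject to $g(x)\leqslant 0$,

where $f\colon\mathbb R^n\to\mathbb R^k$, $g\colon\mathbb R^n\to\mathbb R^m$ and $k\geqslant2$. Write $F$ for the feasible set. A point $x_0\in F$ is efficient if $x\in F$ and $f(x)\leqslant f(x_0)$ imply $f(x)=f(x_0)$. Following Geoffrion [5], it is properly efficient if, in addition, there is $M>0$ such that every gain $f_i(x_0)-f_i(x)>0$ at a feasible point satisfies

$$f_i(x_0)-f_i(x)\leqslant M\,(f_j(x)-f_j(x_0))\quad\text{for some } j.$$

Both properties depend only on $f(x_0)$. The set $E$ of efficient values is called the frontier, and $I\subseteq E$ denotes the set of improper values.

The set $I$ is empty for linear problems, see Isermann [10], and for linear fractional problems on polytopes, see Choo [2]. Unbounded linear fractional problems are treated by Huong and Yen [8]. Weir [14, Remark 2.6] records an assertion of White [15] that $I$ is also empty for convex problems satisfying the Kuhn–Tucker constraint qualification. He refutes it by minimizing $(x,x^2)^t$ subject to $x\leqslant0$. In that example the constraint is superfluous, the frontier is homeomorphic to a half-line, and the improper value is its end point. This suggests two questions. Can the improper values be recognized from the topology of the frontier alone? For which smooth problems is White's conclusion true?

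Several related facts are known. Density of the proper values goes back to Arrow, Barankin and Blackwell [1], and contractibility of convex frontiers to Peleg [12] and Luc [11]. Hamada *et al.* [6] proved that the efficient set is diffeomorphic to the simplex of weights when the objectives are $C^2$ and strongly convex and the Jacobian has rank $k-1$ throughout that set. In that case the improper points correspond to the boundary of the simplex. Gebken, Peitz and Dellnitz [4] showed, under second order regularity assumptions, that points on the edge of the Pareto critical set are critical for a subfamily of the objectives. This condition does not decide proper efficiency, as an example in Section 5 shows.

In this paper no rank condition or second derivative is used. Section 2 answers the first question for unconstrained differentiable convex problems with bounded level sets; one half of the criterion also holds with convex constraints. Section 3 answers the second question for those unconstrained problems whose frontier is closed, and gives a sharp lower bound for the dimension of $I$ when the frontier is compact. Section 4 treats strictly pseudoconvex objectives on compact convex sets.

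## 2. Proper efficiency for convex programs

In Sections 2 and 3 the functions $f$ and $g$ are convex, $F\ne\varnothing$, and

$$\{x\in F: f(x)\leqslant b\}\ \text{is bounded for every } b\in\mathbb R^k. \tag{1}$$

Condition (1) holds if the efficient points form a nonempty bounded set. Indeed, the nonempty sets in (1) share one recession cone, and for $b\in E$ they consist of efficient points.

Put $K=\mathbb R^k_+$, $e=(1,\dots,1)^t$ and $P=f(F)+K$. By (1), $P$ is closed and convex, and its sections $\sigma(b)=P\cap(b-K)$ are compact. The minimal points of $P$ form $E$, and $P=E+K$. For $v\in E$ let

$$N(v)=\{\lambda\geqslant0:\lambda^tw\geqslant\lambda^tv\ \text{for all } w\in P\}.$$

Geoffrion's theorem [5] states that $v$ is proper if and only if $N(v)$ contains a vector $\lambda>0$.

The first lemma is essentially contained in [1], [11] and [12].

LEMMA 2.1. *There is a continuous map $\rho\colon E\cup\operatorname{int}P\to E$ with $\rho(b)\leqslant b$. The frontier is contractible, and $E\setminus I$ is dense in it.*

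PROOF. Let $\rho(b)$ be the unique minimizer of $\sum_i\exp w_i$ over $\sigma(b)$. It belongs to $E$. If $b_l\to b$, then the sequence $\rho(b_l)$ is bounded and its cluster points lie in $\sigma(b)$. For $b\in E$ this section is $\{b\}$. For $b\in\operatorname{int}P$ choose $c\in P$ with $c<b$. Given $0<t<1$, the point $(1-t)\rho(b)+tc$ lies in $\sigma(b_l)$ for large $l$. Letting $t\to0$ shows that every cluster point is a minimizer over $\sigma(b)$. Thus $\rho$ is continuous.

For any $c\in\operatorname{int}P$, the homotopy

$$(w,t)\mapsto\rho((1-t)w+tc) \tag{2}$$

contracts $E$.

If $b\in\operatorname{int}P$, Slater's condition gives $\mu\geqslant0$ such that $\rho(b)$ minimizes $\sum_i\exp w_i+\mu^tw$ over $P$. The gradient of this function at $\rho(b)$ is a positive vector in $N(\rho(b))$. Hence each $v\in E$ is the limit of the proper values $\rho(v+te)$ as $t\downarrow0$.

DEFINITION. The *improvement complex* $\Gamma(v)$ of $v\in E$ is the simplicial complex consisting of the nonempty sets $J\subseteq\{1,\dots,k\}$ for which some feasible $x$ satisfies $f_i(x)<v_i$ for all $i\in J$.

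We use the nerve theorem [7, Corollary 4G.3]: if every nonempty finite intersection of members of an open cover of a paracompact space is contractible, then the space is homotopy equivalent to the nerve of the cover.

LEMMA 2.2. *The space $E\setminus\{v\}$ is homotopy equivalent to $\Gamma(v)$.*

PROOF. Put $\delta(b)=\max_i(v_i-b_i)$ and $W=\{b\in\operatorname{int}P:\delta(b)>0\}$. The open convex sets $\{b\in\operatorname{int}P:b_i<v_i\}$ cover $W$, and their nerve is $\Gamma(v)$. It therefore suffices to compare $W$ with $E\setminus\{v\}$.

Since $\delta$ is nonincreasing, $\rho$ maps $W$ into $E\setminus\{v\}$. For $b\in P$ with $\delta(b)>0$ put $j_t(b)=b+t\delta(b)e$. Then $j_t(b)\in W$ for $0<t\leqslant\frac12$. As $\delta>0$ on $E\setminus\{v\}$, the map $j=j_{1/2}$ sends that set into $W$.

The maps $\rho j_t$ join the identity of $E\setminus\{v\}$ to $\rho j$. On $W$, the maps $j_t$ join the identity to $j$, and the maps $b\mapsto j((1-t)b+t\rho(b))$ join $j$ to $j\rho$. Thus $\rho$ and $j$ are homotopy inverses.

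We write $\nabla f$ for the $k\times n$ Jacobian and set $S^{-1}=\varnothing$.

THEOREM 2.3. (Topological Criterion). *Let $x_0$ be efficient for $(PV)$ and let $v=f(x_0)$.*

(i) *If $x_0$ is improperly efficient, then $E\setminus\{v\}$ is contractible.*

(ii) *If $x_0$ is properly efficient, $x_0\in\operatorname{int}F$ and $f$ is differentiable at $x_0$, then $E\setminus\{v\}$ is homotopy equivalent to $S^{r-1}$, where $r=\operatorname{rank}\nabla f(x_0)$.*

PROOF. (i) By the separation theorem, for nonempty $J$,

$$J\in\Gamma(v)\iff\text{no nonzero }\lambda\in N(v)\text{ has its support in } J. \tag{3}$$

The convex cone $N(v)$ contains no positive vector, so there is an index $i$ with $\lambda_i=0$ for all $\lambda\in N(v)$. By (3), $\{i\}\in\Gamma(v)$, and $J\in\Gamma(v)$ implies $J\cup\{i\}\in\Gamma(v)$. Thus $\Gamma(v)$ is a cone, and Lemma 2.2 applies.

(ii) Here $J\in\Gamma(v)$ if and only if some $d$ satisfies $\nabla f_i(x_0)d<0$ for all $i\in J$. Hence $\Gamma(v)$ is the nerve of the open convex sets $\{d:\nabla f_i(x_0)d<0\}$. Since $\lambda^t\nabla f(x_0)=0$ for some $\lambda>0$, their union is $\{d:\nabla f(x_0)d\neq0\}$. This is the complement of a subspace of codimension $r$, which is homotopy equivalent to $S^{r-1}$.

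COROLLARY 2.4. (i) *If $v$ has a neighbourhood in $E$ homeomorphic to some $\mathbb R^q$, then $v$ is proper.*

(ii) *Consider two unconstrained differentiable convex problems satisfying* (1), *with any numbers of variables and objectives. Every homeomorphism between open subsets of their frontiers carries proper values to proper values and preserves the rank of the Jacobian at them.*

PROOF. As $E$ is contractible, $H_j(E,E\setminus\{v\})\cong\tilde H_{j-1}(E\setminus\{v\})$. These groups all vanish in case (i) of Theorem 2.3. In case (ii) they are nonzero exactly for $j=r$. By excision they depend only on a neighbourhood of $v$, and for $\mathbb R^q$ the group in degree $q$ is nonzero.

THEOREM 2.5. (Maximum Principle). *Let $f$ be differentiable, and let $\phi\colon\mathbb R^k\to\mathbb R$ be convex, nondecreasing and not constant on $E$. An efficient point $x_0$ which maximizes $\phi(f(x))$ over all efficient points is improperly efficient or lies on the boundary of $F$.*

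PROOF. Put $v=f(x_0)$ and choose $c\in\operatorname{int}P$ with $\phi(c)<\phi(v)$. For $t>0$ the values of (2) satisfy $\phi<\phi(v)$. Hence (2) contracts $E\setminus\{v\}$ within itself. No sphere is contractible, so Theorem 2.3(ii) gives the result.

REMARK 2.6. The largest value of $f_i$ on the efficient set is its nadir value. Ehrgott and Tenfelde-Podehl [3] obtain nadir values from subproblems with $k-1$ objectives. For unconstrained differentiable problems, Theorem 2.5 shows that a nadir value can be attained only at an improper point, unless that objective is constant on the efficient set.

## 3. Improper efficiency for unconstrained programs

In this section $F=\mathbb R^n$, and $f$ is differentiable as well as convex, hence continuously differentiable. Condition (1) remains in force.

If $v=f(x)\in E$, then $N(v)=K\cap\ker\nabla f(x)^t$. When $v$ is proper, $N(v)$ contains a positive vector and so spans this kernel. Thus

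$$L(v)=\ker\nabla f(x)^t,\qquad R(v)=L(v)^\perp=\operatorname{range}\nabla f(x)$$

depend only on $v$, and $L(v)$ has a basis of positive unit vectors. We call $\dim R(v)$ the rank of $v$. It is zero only if $x$ minimizes every objective, in which case $E=\{v\}$.

LEMMA 3.1. *Let $v$ be proper.*

(i) *There is a continuous map $\gamma_v\colon R(v)\to E$ with $\gamma_v(a)=v+a+o(|a|)$.*

(ii) *Given $\varepsilon>0$, for every proper $w$ sufficiently near $v$ there is a linear map $A_w\colon R(v)\to R(w)$ with $|A_wa-a|\leqslant\varepsilon|a|$. Hence nearby proper values have rank at least that of $v$, and $L(w)\to L(v)$ as $w\to v$ through proper values of the same rank as $v$.*

PROOF. (i) Let $v=f(x)$, and let $B\colon R(v)\to\mathbb R^n$ be a linear right inverse of $\nabla f(x)$. Then

$$b(a)=f(x+Ba)+|a|^2e=v+a+o(|a|)$$

lies in $E\cup\operatorname{int}P$. Put $\gamma_v(a)=\rho(b(a))$. For a positive $\lambda\in N(v)$,

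$$\lambda^t(b(a)-\gamma_v(a))\leqslant\lambda^t(b(a)-v)=o(|a|).$$

Since $b(a)-\gamma_v(a)\geqslant0$, this vector is $o(|a|)$.

(ii) Suppose the assertion fails along proper values $f(x_l)\to v$. By (1) we may assume $x_l\to x$ with $f(x)=v$. With $B$ chosen at this $x$, the maps $\nabla f(x_l)B$ tend to the inclusion of $R(v)$, a contradiction.

The next lemma divides the frontier near a proper value into fibres, on each of which a maximum principle holds.

LEMMA 3.2. *Let $E$ be closed and let $v$ be proper. There are a Lipschitz map $\pi\colon E\to R(v)$ and arbitrarily small open neighbourhoods $V$ of $v$ in $E$ such that*

(i) *if $w\in V$ is proper, then $\pi$ maps every neighbourhood of $w$ onto a neighbourhood of $\pi(w)$;*

(ii) *a nonempty fibre $V\cap\pi^{-1}(h)$ which contains no improper value is a single point of the same rank as $v$.*

PROOF. Write $R=R(v)$ and $L=L(v)$, and let $Q$ be the orthogonal projection onto $L$. Let $e_1,\dots,e_k$ be the coordinate vectors. The polyhedral cone $QK$ is pointed, because $L$ contains a positive vector. Choose one generator $Qe_i$ on each of its extreme rays, and triangulate it using these rays. Sending each chosen $Qe_i$ to $e_i$ and extending linearly gives a map $s\colon QK\to K$ with $Qs(q)=q$. It has a Lipschitz constant $C$.

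The gradient inequality gives $E-v\subseteq R+K$. We may therefore define

$$\pi(w)=w-v-s(Q(w-v))\in R.$$

For $w,w'\in E$,

$$|\pi(w')-\pi(w)-(w'-w)|\leqslant C|Q(w'-w)|. \tag{4}$$

Also $\pi(v)=0$, while $\pi(w)=0$ implies $w\geqslant v$ and hence $w=v$.

Fix a basis $\lambda^1,\dots,\lambda^p$ of $L$ consisting of positive unit vectors. Put $C_1=3C+4$, and choose $C_2$ with $|Qu|\leqslant C_2\max_j|(\lambda^j)^tu|$ for all $u$. Take $\varepsilon>0$ so small that $C_1\varepsilon<1$, that $CC_1C_2\varepsilon<1$, and that the $\lambda^j$ remain positive and independent when each is moved by at most $C_1\varepsilon$.

Let $\delta>0$ be so small that Lemma 3.1(ii) holds for $|w-v|\leqslant\delta$. Since $E$ is closed, there is $\eta>0$ with $|\pi(w)|\geqslant\eta$ whenever $w\in E$ and $|w-v|=\delta$. Put

$$V=\{w\in E:|w-v|<\delta,\ |\pi(w)|<\eta\}.$$

The fibres of $\pi$ in $V$ are compact.

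Let $w\in V$ be proper, and let $a\in R(w)$ and $u\in R$ have norm at most 1. For $z\in R$ with $|z|\leqslant C_1t$ put $w'=\gamma_w(ta+A_wz)$. For small $t>0$, uniformly in $a$ and $z$, we have $w'\in V$ and $|w'-w-z|\leqslant3t$. Since $Qz=0$, (4) gives

$$|\pi(w')-\pi(w)-z|\leqslant3(1+C)t.$$

Thus the continuous map $z\mapsto z-\pi(w')+\pi(w)+tu$ takes the ball $|z|\leqslant C_1t$ into itself. By Brouwer's theorem, $z$ can be chosen so that

$$\pi(w')=\pi(w)+tu. \tag{5}$$

Taking $a=0$ proves (i).

Now consider a nonempty fibre with no improper value, and let $D$ be its diameter. Let $\lambda$ be one of the $\lambda^j$, and let $w$ maximize $\lambda^tw$ on the fibre. Use (5) with $u=0$. Since $\lambda^tz=0$,

$$0\geqslant\lambda^t(w'-w)\geqslant t\lambda^ta-C_1\varepsilon t-o(t).$$

Hence $\lambda^ta\leqslant C_1\varepsilon$ on the unit ball of $R(w)$, so there is $\mu\in L(w)$ with $|\mu-\lambda|\leqslant C_1\varepsilon$. This $\mu$ is positive and therefore belongs to $N(w)$. For every $w''$ in the fibre it follows that

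$$0\geqslant\lambda^t(w''-w)\geqslant(\lambda-\mu)^t(w''-w)\geqslant-C_1\varepsilon D.$$

So each of the functionals $\lambda^j$ varies by at most $C_1\varepsilon D$ on the fibre. By (4), $D\leqslant CC_1C_2\varepsilon D$, whence $D=0$.

The single point $w$ of the fibre now maximizes every $\lambda^j$. The corresponding vectors $\mu$ are independent, so $\dim L(w)\geqslant p$. Together with Lemma 3.1(ii), this shows that $w$ and $v$ have the same rank.

THEOREM 3.3. (Regularity). *Let $E$ be closed. A value $v\in E$ has a neighbourhood in $E$ homeomorphic to a Euclidean space if and only if it is not in the closure of $I$. The dimension is then the rank of $v$. In particular, every efficient point is properly efficient if and only if $E$ is a topological manifold without boundary.*

PROOF. Every point of an open Euclidean neighbourhood is proper, by Corollary 2.4(i). Conversely, if $v$ is not in the closure of $I$, take $V$ in Lemma 3.2 disjoint from $I$. Then $\pi\colon V\to R(v)$ is continuous, injective and open.

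Let $\mathcal H^q$ denote $q$-dimensional Hausdorff measure, with $\mathcal H^0$ the counting measure. We use two facts from dimension theory [9, Chapters VII and VIII]. A compact metric space with $\mathcal H^q=0$ has covering dimension less than $q$ (Szpilrajn's theorem). Its Čech cohomology then vanishes in degree $q$.

THEOREM 3.4. (Size of the Improper Set). *Let $E$ be compact and not a single point, and let $r$ be the largest rank of a proper value. Then $r\geqslant1$, the set $E\setminus I$ has Hausdorff dimension $r$, and*

$$\mathcal H^{r-1}(I)>0.$$

PROOF. Proper values exist by Lemma 2.1, and none has rank zero.

We first show that the proper values of rank $q$ form a set of Hausdorff dimension at most $q$. Let $v$ be one of them, and take $Q$, $\lambda^j$ and $C_2$ as in Lemma 3.2. Put $\varepsilon=1/(2C_2)$. If $w$ and $w'$ are proper of rank $q$ and near $v$, Lemma 3.1(ii) shows that both $N(w)$ and $N(w')$ contain vectors within $\varepsilon$ of each $\lambda^j$. Hence $|(\lambda^j)^t(w-w')|\leqslant\varepsilon|w-w'|$, and so $|Q(w-w')|\leqslant\frac12|w-w'|$. Thus orthogonal projection onto $R(v)$ has a Lipschitz inverse on these values. Countably many such neighbourhoods cover the set, which proves the claim.

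Let $U$ be the set of proper values of rank $r$. Given $v\in U$, choose $\lambda\in N(v)$ with $\lambda\geqslant2e$. By Lemma 3.1(ii), every proper $w$ near $v$ has rank $r$, and $N(w)$ contains a vector at distance at most 1 from $\lambda$. The last property passes to limits. By Lemma 2.1 it therefore holds for all $w\in E$ near $v$, and these values are proper. So $U$ is open in $E$, and by Theorem 3.3 it is an $r$-manifold. It follows that $E\setminus I$ has Hausdorff dimension $r$.

Put $Z=\overline U\setminus U$, and use Čech cohomology with coefficients in $\mathbb Z_2$. We have $H_c^r(U)\ne0$, since $U$ is a nonempty $r$-manifold, and there is an exact sequence [13, Chapter 6]

$$\check H^{r-1}(E\setminus U)\longrightarrow H^r_c(U)\longrightarrow\check H^r(E).$$

The last group vanishes because $E$ is contractible. By naturality for the inclusion $(\overline U,Z)\subseteq(E,E\setminus U)$, the first map factors through $\check H^{r-1}(Z)$. Thus $\check H^{r-1}(Z)\neq0$, and so $\mathcal H^{r-1}(Z)>0$.

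The proper values of rank at most $r-2$ are $\mathcal H^{r-1}$-null. If $Z$ contains no proper value of rank $r-1$, the theorem follows. Otherwise apply Lemma 3.2 at such a value $v$. The set $U\cap V$ is nonempty and open, so $\pi(U\cap V)$ is a nonempty open subset of the $(r-1)$-dimensional space $R(v)$. By part (ii) of that lemma, every fibre meeting $U$ contains an improper value. Hence $\pi(I)\supseteq\pi(U\cap V)$. Since $\pi$ is Lipschitz, $\mathcal H^{r-1}(I)>0$.

REMARK 3.5. The frontier is closed if each $f_i$ is either strictly convex or real analytic. By (1) it suffices to show that a limit $x$ of efficient points $x_l$ is efficient. Suppose $f(x')\leqslant f(x)$ and $f(x')\ne f(x)$, and put $d=(x'-x)/2$. For each $i$, either $f_i(x+d)<f_i(x)$ or $f_i$ is constant on $[x,x']$, and the first case occurs for some $i$. In the second case $f_i$ is analytic, so it is constant on the whole line through $x$ and $x'$. By convexity it is then constant on every parallel line. Hence $x_l+d$ dominates $x_l$ for large $l$, a contradiction.

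COROLLARY 3.6. *Suppose that the efficient points form a nonempty bounded set and that no point minimizes all the objectives. If $E$ is closed, or if $k\leqslant3$, then there is an improperly efficient point.*

PROOF. The first case follows from Theorem 3.4. Suppose that $k\leqslant3$ and $I=\varnothing$. Since $\overline E$ is compact and $P=\overline E+K=E+K$, each $f_i$ attains its minimum at an efficient point $x^i$. If $k=2$, proper efficiency of $x^1$ gives $\nabla f(x^1)=0$, a contradiction.

Let $k=3$, and choose positive $\lambda\in N(f(x^1))$ and $\mu\in N(f(x^2))$. Since $\nabla f_1(x^1)=\nabla f_2(x^2)=0$, both points minimize $\nu^tf$ for

$$\nu=(\mu_1/\mu_3,\ \lambda_2/\lambda_3,\ 1)^t.$$

So every $f_i$ is affine on $[x^1,x^2]$, and $f_1$ is constant there. Thus $\nabla f_1(x^2)=\nabla f_2(x^2)=0$. Proper efficiency then gives $\nabla f(x^2)=0$, again a contradiction.

REMARK 3.7. We do not know whether closedness of $E$ can be omitted from Corollary 3.6 when $k\geqslant4$. It is not needed anywhere in Section 2.

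## 4. Proper efficiency for nonconvex programs

Now let $F$ be nonempty, compact and convex. Let each $f_i$ be continuously differentiable and strictly pseudoconvex on $\mathbb R^n$; that is,

$$y\ne x,\quad f_i(y)\leqslant f_i(x)\quad\Longrightarrow\quad\nabla f_i(x)(y-x)<0. \tag{6}$$

Applying (6) at a point $z$ strictly between distinct points $x$ and $y$ gives

$$f_i(z)<\max\{f_i(x),f_i(y)\}. \tag{7}$$

Geoffrion's theorem is no longer available, and the following lemma takes its place. For an efficient point $x_0$ put $\ell(y)=\nabla f(x_0)(y-x_0)$ and

$$N_0=\{\lambda\geqslant0:\lambda^t\ell(y)\geqslant0\ \text{for all } y\in F\}.$$

LEMMA 4.1. *If $N_0$ contains a positive vector, then $x_0$ is properly efficient. The converse holds when $x_0\in\operatorname{int}F$.*

PROOF. We claim that there are $C,c>0$ such that, for all $y\in F$ and all $i$,

$$\begin{aligned}f_i(x_0)-f_i(y)&\leqslant C|\ell_i(y)|&&\text{if }\ell_i(y)<0,\\ f_i(y)-f_i(x_0)&\geqslant c\,\ell_i(y)&&\text{if }\ell_i(y)>0.\end{aligned} \tag{8}$$

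We may suppose $\nabla f_i(x_0)\ne0$. By (6), $f_i\geqslant f_i(x_0)$ wherever $\ell_i\geqslant0$. The first inequality follows by projecting $y$ onto the hyperplane $\ell_i=0$, since $f_i$ is Lipschitz on bounded sets.

For the second, fix $z$ with $f_i(z)<f_i(x_0)$, so that $\ell_i(z)<0$. By (6) and compactness there is $c'>0$ such that $\nabla f_i(u)(u-z)\geqslant c'$ whenever $u\in\operatorname{conv}(F\cup\{z\})$ and $\ell_i(u)\geqslant0$. On the segment $z+t(y-z)$ the function $\ell_i$ vanishes at

$$t_0=\frac{|\ell_i(z)|}{|\ell_i(z)|+\ell_i(y)}.$$

The derivative of $f_i$ with respect to $t$ is at least $c'$ on $[t_0,1]$. Hence $f_i(y)-f_i(x_0)\geqslant c'(1-t_0)$. This proves (8), as $\ell_i$ is bounded on $F$.

Let $\lambda\in N_0$ be positive. If $y\in F$ and $f_i(y)<f_i(x_0)$, then $\ell_i(y)<0$, and so $\lambda_j\ell_j(y)\geqslant\lambda_i|\ell_i(y)|/k$ for some $j$. By (8) the ratio of gain to loss is bounded independently of $y$.

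Conversely, suppose that $x_0\in\operatorname{int}F$ and $N_0$ has no positive vector. Stiemke's theorem of the alternative gives $d$ with $\nabla f(x_0)d\leqslant0$ and $\nabla f(x_0)d\ne0$. At $x_0+td$ some gain is of order $t$ and every loss is $o(t)$. So $x_0$ is improper.

THEOREM 4.2. (Topological Criterion). *Under the assumptions of this section, both parts of Theorem 2.3 hold. If, also, $E$ is not a single point and all efficient points are interior to $F$, then there is an improperly efficient point.*

PROOF. Let $X$ be the set of efficient points. For $y\in F$ let $\rho(y)$ minimize $f_1$ over the compact convex set

$$S(y)=\{z\in F:f(z)\leqslant f(y)\}.$$

By (7) this minimizer is unique, and hence efficient. Also by (7), $S(y)=\{y\}$ for $y\in X$.

Let $y_l\to y$ and $\rho(y_l)\to z$, so that $z\in S(y)$. If $z\ne\rho(y)$, their midpoint $z'$ satisfies $f(z')<f(y)$ and $f_1(z')<f_1(z)$. Then $z'\in S(y_l)$ for large $l$, contrary to the choice of $\rho(y_l)$. Thus $\rho$ is continuous, $X=\rho(F)$ is compact, and $f\colon X\to E$ is a homeomorphism.

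Let $v=f(x_0)$, and let $W$ be the union of the relatively open convex sets $\{y\in F:f_i(y)<v_i\}$. The segments from $y$ to $\rho(y)$ give a deformation retraction of $W$ onto $X\setminus\{x_0\}$. By the nerve theorem, $E\setminus\{v\}$ is homotopy equivalent to $\Gamma(v)$.

By (6) and convexity of $F$, we have $J\in\Gamma(v)$ exactly when some $y\in F$ has $\ell_i(y)<0$ for all $i\in J$. So (3) holds with $N_0$ in place of $N(v)$. The proof of Theorem 2.3 now applies, with Lemma 4.1 in place of Geoffrion's theorem.

For the last assertion, let $x_0$ maximize $f_1$ over $X$, and let $x_1$ be the unique minimizer of $f_1$ over $F$. As $X$ has more than one point, $f_1(x_1)<f_1(x_0)$. By (7), the homotopy $\rho((1-t)y+tx_1)$ contracts $X\setminus\{x_0\}$ within itself. Hence $x_0$ is improper.

## 5. Examples

In Weir's example the frontier is $\{(x,x^2)^t:x\leqslant0\}$, with or without the constraint. Deleting the end point leaves a contractible set, and deleting any other point leaves two components. Theorem 2.3, applied to the unconstrained problem, thus identifies $x=0$ as the only improper point.

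For the objective $(\exp x,\exp(-x))^t$ on $\mathbb R$, the frontier is a closed set homeomorphic to a line, and every point is properly efficient. So boundedness cannot be omitted from Corollary 3.6.

Let $f_i(x)=|x-a_i|^2$, with $a_1,\dots,a_k$ affinely independent. The efficient set is the simplex with these vertices, $r=k-1$, and the improper points form its relative boundary. Here $\mathcal H^{r-1}(I)$ is finite, so the dimension in Theorem 3.4 cannot be raised.

Next, minimize over $\mathbb R^2$ the three strongly convex quadratics

$$(x-1)^2+z^2,\qquad(x+1)^2+z^2,\qquad(x-1)^2+(z-x)^2.$$

Each point $(x,0)$ with $|x|\leqslant1$ is the unique minimizer of a convex combination of the first two objectives. It is therefore efficient both for that pair and for the whole problem. The partial derivatives with respect to $z$ there are $0$, $0$ and $-2x$, so the point is improper when $x\ne0$. At the origin the weights $(1,2,1)$ annihilate the Jacobian, which has rank one. The origin is thus proper, although it is efficient for a subfamily and is a limit of improper points. Theorem 2.3 distinguishes it from those points: its removal separates the frontier into exactly two components.

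Finally, minimize $f(x)=x$ over the convex hull of

$$0,\qquad(3,3,-1)^t,\qquad(3,-1,3)^t,\qquad(-1,3,3)^t.$$

The weights $(1,1,6)$ and their permutations show that the three edges at $0$ are properly efficient. No other point is efficient, since the sum of any two nonzero vertices is positive. The frontier therefore consists of three segments with a common end point. Their free ends are proper but have contractible complements, so the condition $x_0\in\operatorname{int}F$ cannot be omitted from Theorem 2.3(ii). Deleting the common end point leaves three components. By Theorem 2.3, no unconstrained differentiable convex problem satisfying (1) has a frontier homeomorphic to this one.
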